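# Optimal L₁ tests of fit for monotone, Lipschitz and convex point process boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe a homogeneous Poisson process with known intensity, or a uniform sample, on an unknown set $D$. We test $D=D_0$ against sets at $L_1$-distance at least $\rho_n$ from $D_0$. In the plane, an asymptotically minimax test is found in closed form for two classes of alternatives. The first consists of all monotone boundaries, when the null boundary is $C^2$, has a negative derivative and joins the two axes. The second consists of the Lipschitz perturbations, with known constant, of a boundary bounded away from zero and infinity. The statistic is the $L_1$-error of an envelope estimate, with the absolute value replaced by an explicit discontinuous function. For convex alternatives, the exact limit of the minimax error is obtained for every convex body $D_0$ in dimension at least two. It involves the affine surface area of $D_0$ and a dimensional constant given by a variational formula.

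**Key Words:** Poisson process, frontier, convex body, minimax test, exact constant.

## 1 Introduction.

The estimation of a set from random points drawn inside it goes back to Geffroy [8]. Girard and Jacob [9] prove a central limit theorem for the $L_1$-error of Geffroy's histogram, and deduce a test of fit for the boundary of a Poisson process. They do not study its power, and they leave the sample case for later work. For a Lipschitz boundary, their explicit calibration needs $k\gg n^{4/7}$ cells, so that the statistic fluctuates on the scale $k^{1/2}/n\gg n^{-5/7}$. This raises the question of what the best test is, and whether it is still some kind of $L_1$-error.

The closest results concern rates. Gayraud [7] obtains minimax separation rates for smooth boundary fragments. Reiß and Wahl [14] obtain them for Hölder boundaries in the Poisson model, and their $L_1$ rate in the Lipschitz case is $n^{-3/4}$. Their test uses unbiased estimation, as developed in [13] and, for convex bodies, in [1]. Exact constants for estimating a monotone boundary in Hausdorff distance are given in [12]. We know of no published exact asymptotics for the $L_1$ testing problem.

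Section 2 gives such asymptotics, for Poisson processes and for samples. Theorem 1 solves the planar monotone and Lipschitz problems in closed form, under assumptions (A1) and (A2) below. Theorem 2 treats every convex body, with no smoothness assumption and with a constant that is not in closed form.

The proofs are in Section 3. Reducing sharp testing to a convex extremal problem is the method of Ermakov [5] and of Ingster and Suslina [10] in Gaussian models. Sparse random perturbations of a boundary are used in [14]. The parabolic rescaling of convex bodies is standard [4], and our use of Macbeath regions follows [6, 2]. The main new step is the solution of the planar extremal problem. It is first solved among triangular notches (Lemma 3.2). We then show that no other Lipschitz notch can improve on this solution (Lemma 3.3).

## 2 Main results.

Two sampling schemes are considered. In the first one, we observe a Poisson process with intensity $n$ on $D$. In the second one, we observe $N$ independent uniform points in $D$, where $|D|>0$, and we put $n=N/|D_0|$. Here $|\cdot|$ is the Lebesgue measure. Fix $\gamma\in(0,1)$, let $\Phi$ be the standard normal distribution function, and let $z=\Phi^{-1}(1-\gamma)$. The minimax error of the second kind is
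$$\beta_n(\rho)=\inf_{\varphi:\ E_{D_0}\varphi\le\gamma}\ \ \sup_{D:\ |D\triangle D_0|\ge\rho}E_D(1-\varphi),$$
where $D$ ranges over one of the following classes. In the first two, $D=\{0\le x\le1,\ 0\le y\le f(x)\}$ with $f\ge0$, and $D_0$ corresponds to $f_0$.

**(A1)** $f_0$ is $C^2$ on $[0,1]$, $f_0'<0$ and $f_0(1)=0$. The function $f$ is any nonincreasing function.

**(A2)** $f_0$ is measurable, bounded and bounded away from $0$. The function $f-f_0$ is $L$-Lipschitzian, with $L>0$ known.

**(A3)** $D_0$ is a convex body in $\mathbb R^{d+1}$, $d\ge1$. The set $D$ is any convex body.

Under (A1) and (A2), each point $(x,y)$ of $D_0$ is given a position $\xi\in[0,K_n]$ and a depth $\eta\ge0$. Under (A1), let $\zeta(x)=\int_0^x\sqrt{2n|f_0'|}$ and
$$K_n=\zeta(1),\qquad \xi-\eta=\zeta(x),\qquad \xi+\eta=\zeta(f_0^{-1}(y)).$$
Under (A2), let
$$K_n=\sqrt{nL},\qquad \xi=K_nx,\qquad \eta=\sqrt{n/L}\,(f_0(x)-y).$$
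If $(\xi_i,\eta_i)$ are the observations falling in $D_0$, put
$$e_n(\xi)=\min_i\,(\eta_i+|\xi-\xi_i|),\qquad 0\le\xi\le K_n.$$
This is the rescaled error of the free disposal hull estimate under (A1), and of the Lipschitz envelope under (A2). Under the null hypothesis, $\int e_n$ is to first order $n$ times the $L_1$-error of this estimate.

Introduce
$$\psi(s)=e^{s^2}-1,\qquad \Psi(s)=\int_0^s\psi,\qquad u(s)=\frac1{\psi''(s)}=\frac{e^{-s^2}}{2+4s^2},$$
and consider the equation
$$1-e^{-h^2}+8h^3\,\Psi(h)/\psi(h)=h^2+2h^4.\tag{2.1}$$
The left side minus the right side is about $5.3\cdot10^{-4}$ at $h=0.66$ and $-4.7\cdot10^{-4}$ at $h=0.67$. Let $h_0$ be the smallest root between these two values, and let
$$b=\frac{2h_0^3}{(1+2h_0^2)\psi(h_0)},\qquad \kappa^2=2h_0u(h_0)+bh_0^2+2\int_{h_0}^\infty u.$$
Numerically, $h_0\approx0.665$, $b\approx0.561$ and $\kappa\approx0.762$. The test statistic is
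$$\Delta_n=\int_0^{K_n}\Theta(e_n(\xi))\,d\xi,\qquad \Theta(y)=\left(b+y-\frac{4y(1+y^2)}{(1+2y^2)^2}\right)\mathbb I\{y\ge h_0\}.$$
The test $\varphi_n$ rejects when a point falls outside $D_0$, when $\max e_n>\ln n$, or when
$$\Delta_n>bK_n+z\kappa K_n^{1/2}.$$

**Theorem 1** *Assume (A1) or (A2), and let $n\rho_n/(\kappa K_n^{1/2})\to t\in(0,\infty)$. Then:*

*(i) In both schemes, $\beta_n(\rho_n)\to\Phi(z-t)$.*

*(ii) In both schemes, $(\Delta_n-bK_n)/(\kappa K_n^{1/2})\xrightarrow{d}N(0,1)$ when $D=D_0$. The test $\varphi_n$ has asymptotic level $\gamma$, and its maximal error of the second kind tends to $\Phi(z-t)$.*

*(iii) In the Poisson scheme, any tests $\varphi_n'$ with asymptotic level at most $\gamma$ and maximal error tending to $\Phi(z-t)$ satisfy $E_{D_0}|\varphi_n'-\varphi_n|\to0$.*

The optimal statistic thus ignores errors smaller than $h_0$, jumps at $h_0$, and is asymptotically linear. It does not depend on $t$, and under (A1) it has no tuning parameter. For comparison, the minimum variance unbiased estimate of $\int f$ in the Lipschitz model of [13] has variance $n^{-2}E\int e_n\sim n^{-2}K_n\sqrt\pi/2$ under the null hypothesis. Its standard deviation has the constant $0.941$, which is larger than $\kappa$.

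We turn to (A3). For a finite measure $\nu$ on a family of sets, write
$$a(\nu)=\int|A|\,\nu(dA),\qquad \sigma^2(\nu)=\iint\big(e^{|A\cap B|}-1\big)\,\nu(dA)\,\nu(dB).$$
A *model cap* is a set
$$P(x,h)=\{(x',\eta)\in\mathbb R^d\times\mathbb R:\ 0<\eta<h-\|x'-x\|^2/2\}.$$
Let $\mathcal U_R$ be the family of nonempty unions of model caps contained in $Q_R=(0,R)^d\times(0,R^2)$. Define
$$J_R=\sup_\nu\frac{a^2(\nu)}{\sigma^2(\nu)},\qquad c_d^2=\sup_{R>0}\frac{J_R}{R^d},$$
where $\nu\ne0$ is positive and finitely supported on $\mathcal U_R$. Let $\Omega=\int_{\partial D_0}\mathcal K^{1/(d+2)}$ be the affine surface area of $D_0$, where $\mathcal K$ is the generalized Gauss curvature.

**Theorem 2** *We have $0<c_d<\infty$. Assume (A3), and let $n^{(d+4)/(2d+4)}\rho_n\to\tau\in(0,\infty)$. Then, in both schemes,*
$$\beta_n(\rho_n)\to\Phi\Big(z-\frac{\tau}{c_d\sqrt\Omega}\Big),$$
*where the limit is read as $0$ if $\Omega=0$.*

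By the affine isoperimetric inequality [15], ellipsoids are asymptotically the hardest null hypotheses among convex bodies of given volume.

## 3 Proofs.

Let $\Pi$ be a Poisson process with unit intensity, and let $\Pi\setminus A$ be this process with its points in $A$ deleted. The law of $\Pi\setminus A$ has density
$$\mathcal L_A=e^{|A|}\,\mathbb I\{\Pi(A)=0\}$$
with respect to that of $\Pi$, and
$$E(\mathcal L_A\mathcal L_B)=e^{|A\cap B|}.\tag{3.1}$$
A statistic is called *decreasing* if adding points never increases it. We need five lemmas. The first one gives both lower bounds.

**Lemma 3.1** *Let $Q_1,\dots,Q_k$, $k\to\infty$, be disjoint regions of bounded measure. Let $\nu_j$ be measures of bounded mass on subsets of $Q_j$, with $a(\nu_j)\ge a>0$ and $\sigma(\nu_j)\le\sigma$. Consider the alternatives $\Pi\setminus A$, where $A$ is a union of at most one set charged by each $\nu_j$ and $|A|\ge(\tau+o(1))\sqrt k$. Tests of asymptotic level at most $\gamma$ have a maximal error of the second kind at least $\Phi(z-\tau\sigma/a)-o(1)$.*

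**Proof :** Fix $\tau'>\tau$ and put $\varepsilon=\tau'/(a\sqrt k)$. Independently for each $j$, draw a set from $\varepsilon\nu_j$, the remaining mass being given to the empty set. The measure of the union has mean at least $\tau'\sqrt k$ and variance $O(\sqrt k)$. The union is therefore an alternative with probability tending to one. The likelihood ratio of the mixture is
$$\Lambda=\prod_j(1+\varepsilon F_j),\qquad F_j=\int(\mathcal L_A-1)\,\nu_j(dA).$$
The $F_j$ are independent, centered and uniformly bounded, with variances $\sigma^2(\nu_j)$ by (3.1). Along a subsequence, $\varepsilon^2\sum\sigma^2(\nu_j)\to s^2$ with $s\le\tau'\sigma/a$, and then $\ln\Lambda\xrightarrow{d}N(-s^2/2,s^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the power against the mixture is at most $\Phi(s-z)+o(1)$. Let $\tau'\downarrow\tau$. ■

For the planar problem, let $T(x,h)=\{(\xi,\eta):0<\eta<h-|\xi-x|\}$, a triangle of area $h^2$. Define
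$$M(s)=u(h_0)+b(h_0-s)\ \text{ for } s\le h_0,\qquad M(s)=u(s)\ \text{ for } s\ge h_0.$$
Let $\mu=M''$, so that $M(s)=\int(h-s)_+\,\mu(dh)$, and let
$$I(A)=\iint\big(e^{|A\cap T(x,h)|}-1\big)\,dx\,\mu(dh).$$
Finally, let $\chi(s)=1$ for $s\le h_0$ and $\chi(s)=\int_s^\infty u\big/\int_{h_0}^\infty u$ for $s\ge h_0$.

**Lemma 3.2** *The following hold.*

*(i) $\mu$ is a positive measure on $[h_0,\infty)$ with mass $b$. Moreover, $\int h^2\mu(dh)=\kappa^2$ and $\Theta(y)=\int_{[0,y]}e^{h^2}\mu(dh)$.*

*(ii) $I(T(x,h))=h^2+G(h^2)$, where $G\ge0$ first increases, then decreases, and vanishes on $[h_0^2,\infty)$.*

*(iii) $G'$ is absolutely continuous, $G''\le0.08$, and $G(v)\le0.101\,v$ for all $v\ge 0$.*

*(iv) $0.08\,\chi+0.064\,|\chi'|\le2M$.*

**Proof :** Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''=2(\psi''M-1)$. For $h\le h_0$, partial integration yields
$$\Gamma'(h)=2(\psi'M+b\psi-h),\qquad \Gamma(h)=2\psi M+4b\Psi-h^2.$$
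The definition of $b$ means that $\Gamma'(h_0)=0$, and (2.1) means that $\Gamma(h_0)=0$. Hence $\Gamma=0$ on $[h_0,\infty)$. By Rolle's theorem, $M-u$ has at least two zeros in $(0,h_0)$. Now
$$e^{s^2}u''(s)=\frac{8s^6+20s^4+18s^2-3}{(1+2s^2)^3}\tag{3.2}$$
has exactly one positive zero, which is simple. The function $u(h_0)+b(h_0-s)-u(s)$ therefore has at most three zeros on $[0,\infty)$, counted with multiplicity. It has exactly three simple ones, the last being $h_0$. Since it tends to $-\infty$, its successive signs are $+,-,+,-$.

Proof of (i). By the above, $u''>0$ on $[h_0,\infty)$ and $b+u'(h_0)>0$. Thus $\mu$ is positive, with an atom $b+u'(h_0)$ at $h_0$ and density $u''$ beyond. Its mass is $-M'(0)=b$, and $\int h^2d\mu=2\int M=\kappa^2$. For $y>h_0$, differentiation shows that $\Theta'(y)$ equals (3.2). The definition of $b$ gives $\Theta(h_0)=e^{h_0^2}(b+u'(h_0))$.

Proof of (ii). The intersection of $T(0,h)$ and $T(x,h')$ is a triangle. Its height exceeds $s$ if and only if $s<\min(h,h')$ and $|x|<h+h'-2s$. Hence
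$$I(T(0,h))=2\int_0^h\psi'(s)\,[M(s)-(h-s)M'(s)]\,ds.$$
The derivative in $h$ is $2\int_0^h\psi''M$, so that $I(T(0,h))=h^2+\Gamma(h)$. On $(0,h_0)$, the signs of $\Gamma''$ are $+,-,+$, and $\Gamma'$ vanishes at both ends. Thus $\Gamma'$ is first positive and then negative. Put $G(h^2)=\Gamma(h)$.

Proof of (iii). Both $u(h)$ and $2h^3/((1+2h^2)\psi(h))$ decrease on $[0.66,0.67]$. Evaluating them at the endpoints gives
$$0.168<u(h_0)<0.173,\qquad 0.559<b<0.563,\qquad M(0)<0.5503.$$
For $0<h<h_0$,
$$G'(h^2)=2e^{h^2}M(h)+\frac{b\psi(h)}h-1,\qquad G''(h^2)=e^{h^2}\Big[2M(0)-b\Big(2h+\frac{1-e^{-h^2}}{2h^3}\Big)\Big].$$
The inner parenthesis is at least $7h/4+1/(2h)\ge1.87$. Besides,
$$2M(0)-1.87\,b=2u(h_0)-(1.87-2h_0)b<0.05.$$
As $e^{h_0^2}<1.57$, we get $G''\le0.08$.

Next, $G'(0)=2M(0)-1<0.101$. Using $\psi(h)\le h^2e^{h^2}$ and $M(0)<b$, we obtain for $h\le1/2$
$$G'(h^2)-G'(0)\le he^{h^2}(2M(0)h-b)\le0.$$
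For $1/2\le h\le h_0$, Taylor's formula at $h_0^2$ gives $G(h^2)\le0.04(h_0^2-h^2)^2\le0.0016$. In both cases, $G(h^2)\le0.101h^2$.

Proof of (iv). On $[0,h_0]$, the claim follows from $2M\ge2u(h_0)>0.08$. The function $u$ is log-concave, because
$$(\ln u)''=-2+\frac{8s^2-4}{(1+2s^2)^2}\le-\frac32.$$
Hence $\chi(s)\le u(s)/u(h_0)$ for $s\ge h_0$. Since $u$ is convex on $[h_0,\infty)$, the midpoint rule gives
$$\int_{h_0}^\infty u\ge0.2\,[u(0.77)+u(0.97)+u(1.17)]>0.045.$$
It remains to note that $0.08/0.168+0.064/0.045<2$. ■

Lemma 3.2 shows that $I(A)\ge|A|$ for triangles, with equality on the support of $\mu$. The next lemma extends the inequality to all Lipschitz notches. For a function $g$, write $A_g=\{0<\eta<g(\xi)\}$.

**Lemma 3.3** *If $g\ge0$ is $1$-Lipschitzian with compact support, then $I(A_g)\ge|A_g|$.*

**Proof :** Since $I$ is monotone, it suffices to consider a finite union $A$ of triangles. We use the coordinates $p=\xi-\eta$ and $q=\xi+\eta$, in which the area element is $dp\,dq/2$. Up to null sets, the triangle with base $[p,q]$ is
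$$T[p,q]=\{(p',q'):p\le p'\le q'\le q\}.$$

We sweep $A$ by increasing $q$. Let $A^q=A\cap\{q'\le q\}$. The section of $A$ at $q$ is an interval $[p(q),q]$, and we put $h=h(q)=(q-p(q))/2$. The function $h$ is piecewise linear, with slope $1/2$ where it is positive, and its jumps are downwards. Let $r_q(p)$ be half the length of the section of $A^q$ at $p$. Then $A^q$ is the union of the *current triangle* $T[p(q),q]$ and of a remainder $A^q\cap\{p<p(q)\}$. The remainder has area $\int_{p<p(q)}r_q(p)\,dp$.

*Growth of $I$.* Let $\bar\mu$ be the measure $dx\,\mu(dh)$ on triangles. For almost all $q$,
$$\frac d{dq}I(A^q)=\frac12\int_{p(q)}^q\int_{B\ni(p,q)}e^{|A^q\cap B|}\,\bar\mu(dB)\,dp.$$
Apply $e^{v+w}\ge e^v+w$, where $v$ and $w$ are the areas of the intersections of $B$ with the current triangle and with the remainder. The first term gives the derivative of $I$ for a single growing triangle, namely $h(1+G'(h^2))$.

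For the second term, note that $B$ contains both $(p,q)$ and a point $(p',q')$ of the remainder if and only if $B\supset T[p',q]$. Such triangles $B$ have $\bar\mu$-measure $2M((q-p')/2)$. Since $d|A^q|/dq=h$, we obtain
$$\frac d{dq}\big(I(A^q)-|A^q|\big)\ge hG'(h^2)+h\int_{p<p(q)}2M\Big(\frac{q-p}2\Big)r_q(p)\,dp.\tag{3.3}$$

*A potential.* Introduce the discounted area and the potential
$$v(q)=\int\chi\Big(\frac{q-p}2\Big)r_q(p)\,dp,\qquad V(q)=\min\{G(h^2),G(v(q))\}\ge0.$$
The function $v$ is Lipschitzian, and $v\ge\min(h,h_0)^2$. We show that $I(A^q)-|A^q|-V(q)$ is nondecreasing. It vanishes for small $q$, so this will prove the lemma.

Suppose first that $h$ jumps from $h_-$ to $h_+<h_-$. If $h_-\ge h_0$, then $G(v)=0$ and $V$ stays equal to $0$. Otherwise $h_+^2\le h_-^2\le v$, and Lemma 3.2(ii) gives $G(h_-^2)\ge\min\{G(h_+^2),G(v)\}$. In both cases, $V$ does not jump upwards.

Between the jumps, $V$ is absolutely continuous. Almost everywhere on the set $\{V=G(h^2)\}$, we have $V'=hG'(h^2)$, which is at most the right side of (3.3).

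It remains to consider the set where $G(v)<G(h^2)$. There, $0<h<h_0$, $v=h^2+m$ and $v'=h-m_1$, with
$$m=\int_{p<p(q)}\chi\Big(\frac{q-p}2\Big)r_q(p)\,dp,\qquad m_1=\frac12\int_{p<p(q)}\Big|\chi'\Big(\frac{q-p}2\Big)\Big|\,r_q(p)\,dp.$$
Lemma 3.2(iii) gives $G'(v)\le G'(h^2)+0.08\,m$. It also gives $0\le G(v+w)\le G(v)+wG'(v)+0.04w^2$ for all $w\ge0$. Optimizing in $w$,
$$-G'(v)\le\sqrt{0.16\,G(v)}\le\sqrt{0.16\cdot0.101}\;h\le0.128\,h.$$
Therefore
$$V'=G'(v)(h-m_1)\le hG'(h^2)+h\,(0.08\,m+0.128\,m_1).$$
By Lemma 3.2(iv), this is at most the right side of (3.3). ■

The last two lemmas concern (A3). Let $\lambda$ be $n$ times the Lebesgue measure, and let $m_n=n^{d/(d+2)}$. A *cap* is the intersection of the interior of $D_0$ with an open half-space. Write $v_h=|P(x,h)|$, and let $\mathcal W(v)$ be the union of the caps $C$ with $\lambda(C)\le v$. In this notation, the theorem of Schütt and Werner [16] states that, for every convex body and every $H>0$,
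$$\lambda(\mathcal W(v_H))/m_n\to H\Omega.\tag{3.4}$$
In particular, $\lambda(\mathcal W(v))\le C_0m_nv^{2/(d+2)}$ for all $v$ and $n$, with $C_0$ depending on $D_0$.

**Lemma 3.4** *Let $R>0$ and $0<\delta<1/4$. For large $n$, $D_0$ contains $k_n=\lfloor(1-\delta)\Omega m_n/R^d\rfloor$ disjoint blocks, each identified with $Q_R$ by a map sending $\lambda$ to the Lebesgue measure. In each block, the following hold.*

*(i) If $P(x,h)\subset Q_R$, there is a cap $C$, possibly empty, such that*
$$P(x,h-2\delta)\subset C\subset P(x,h).\tag{3.5}$$

*(ii) Fix $H\ge1$, put $r=3\sqrt{2H+4}$, and suppose that $R>2r$. Let $C$ be a cap with $\lambda(C)\le v_H$ that meets the inner box $(r,R-r)^d\times(0,R^2)$. Then (3.5) holds for some $P(x,h)\subset Q_R$.*

**Proof :** We may assume that $\Omega>0$. By Alexandrov's theorem [15], a concave function has a second order expansion at almost every point. If $\partial D_0$ is locally the graph of a concave function $F$, the affine surface area element is $\det(-F'')^{1/(d+2)}dx$. This element is invariant under the volume preserving maps $(x,y)\mapsto(Bx,y/|\det B|)$. Such a map can turn any given negative definite Hessian into $-\mathrm{Id}$.

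Fix $\omega>0$. By the theorems of Lusin and Egorov, there are finitely many disjoint compact sets $\Sigma_i\subset\partial D_0$ that carry more than $(1-\delta/2)\Omega$ and have the following property. In suitable volume preserving coordinates, $\Sigma_i$ lies on the upper boundary $F$ of $D_0$, above the interior of its projection. The second order expansion of $F$ is uniform on $\Sigma_i$, and the Hessians there are within $\omega$ of $-\mathrm{Id}$.

Multiply $x$ by $n^{1/(d+2)}$ and $y$ by $n^{2/(d+2)}$, so that $\lambda$ becomes the Lebesgue measure. Take the cubes of a grid of side $R$ that meet the projection of $\Sigma_i$. Above each of them, the block is $\{0<F(x)-y<R^2\}$, with coordinates $x$ and $\eta=F(x)-y$. For small $\omega$ and large $n$, there are at least $k_n$ blocks in all, and they are disjoint and contained in $D_0$. Moreover, on each closed cube, $F$ differs by less than $\delta$ from a quadratic function with Hessian $-\mathrm{Id}$.

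Consequently, above a cube, the cap lying over an affine function is $\{0<\eta<g(x')\}$, where
$$h-2\delta-\|x'-x\|^2/2<g(x')<h-\|x'-x\|^2/2$$
for some $(x,h)$. Every $(x,h)$ arises in this way. Suppose that $P(x,h)\subset Q_R$ and that the cap meets the block. Then $g<0$ on the boundary of the cube, so the cap, being convex, lies inside the block. This proves (i), the empty cap being used when $h\le2\delta$.

Proof of (ii). Let $(x_1,\eta_1)$ be a point of $C$ in the inner box. If the half-space did not point upwards, $C$ would contain a part of $D_0$ of measure tending to infinity, below half a unit ball around $x_1$. Hence $C$ has the form above, and $x_1$ lies in the base of $P(x,h)$.

Suppose that $h>H+1$. The base of $P(x,h-2\delta)$ is then within distance $1$ of $x_1$, and it contains a ball of radius $\sqrt{2H+1}$ lying within distance $r$ of $x_1$. Model caps with nested bases are nested. Thus $\lambda(C)\ge v_{H+1/2}$, a contradiction. Therefore $h\le H+1$, which gives $P(x,h)\subset Q_R$, and (3.5) follows as in (i). ■

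**Lemma 3.5** *There are constants $c,C_1,C_2>0$ with the following property. For each integer $l\ge0$, there is a family $\mathcal E_l$ of at most $C_2m_n$ disjoint sets $E\subset D_0$, with associated sets $E^*$, such that $\lambda(E)\ge c2^l$ and $\lambda(E^*)\le C_12^l$. Every cap $C$ with $2^l<\lambda(C)\le2^{l+1}$ satisfies $E\subset C\subset E^*$ for some $E\in\mathcal E_l$.*

**Proof :** Put $d'=d+1$, $s=1/(10d')$ and $B_x=(D_0-x)\cap(x-D_0)$. If $w\in x+sB_x$, convexity gives $(1-s)B_x\subset B_w\subset(1+s)B_x$. Hence, if $x+sB_x$ meets $y+sB_y$, then $B_y\subset2B_x$ and $B_x\subset2B_y$.

Let $x$ be the centroid of a cap $C$. The classical inclusion $x-\bar C\subset d'(\bar C-x)$, see [15], gives $C\subset x+d'B_x$. It also shows that the distance from $x$ to the base hyperplane is at least $1/d'$ times its distance to the supporting hyperplane at the top of the cap. The latter distance bounds the half-width of $B_x$ in that direction. Therefore $x+5sB_x\subset C$.

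Among the sets $y+sB_y$, where $y$ is the centroid of a cap with measure in $(2^l,2^{l+1}]$, choose a maximal disjoint family $\mathcal E_l$. Put $E^*=y+(2d'+1)B_y$. The bounds on $\lambda(E)$ and $\lambda(E^*)$ follow from the two inclusions above. The bound on the cardinality follows from $E\subset\mathcal W(2^{l+1})$. Finally, for a cap $C$ of this size with centroid $x$, the set $x+sB_x$ meets some $E\in\mathcal E_l$. Then $E\subset x+5sB_x\subset C\subset x+d'B_x\subset E^*$. ■

**Proof of Theorem 1.** Write $K=K_n$, $\ell=\ln n$ and $\mathcal S=\{0<\eta<\min(2\ell,\xi,K-\xi)\}$.

*Reduction.* In the coordinates $(\xi,\eta)$, the set $D_0\setminus D$ is, up to a null set, some $A_g$ with $g\ge0$ and $1$-Lipschitzian. Moreover $e_n\ge g$. This is clear under (A2). Under (A1), it holds because the points of $D_0$ that dominate a given point form a triangle $T$. Conversely, removing a union of triangles contained in $\mathcal S$ produces an admissible set $D$.

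On $\mathcal S$, the measure $n\,dx\,dy$ has density $1$ under (A2), for large $n$. Under (A1), its density is
$$\big(f_0'(f_0^{-1}(y))/f_0'(x)\big)^{1/2}=1+O(\ell/\sqrt n).$$

Alternatives with $\max g>\ell$ or $n|D\setminus D_0|>\ell$ are rejected with probability tending uniformly to one. For the others, $|A_g|\ge(1-o(1))n\rho_n$ and $|D_0|/|D|=1+O(\ell/\sqrt n)$. For these alternatives, and for $D_0$, the observations in $\mathcal S$ are uniformly within total variation distance $o(1)$ of $\Pi\setminus A_g$ restricted to $\mathcal S$. Indeed, two Poisson processes whose intensities have ratio $1+O(\ell/\sqrt n)$, on a set of measure $O(\ell\sqrt n)$, are at squared Hellinger distance $O(\ell^3/\sqrt n)$. In the sample scheme, replacing the binomial number of points in $\mathcal S$ by a Poisson number costs at most the probability of $\mathcal S$ [3], which is $O(\ell/\sqrt n)$. We may thus work with $\Pi$.

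*Null distribution.* Let
$$\tilde\Delta=\int_{2\ell}^{K-2\ell}\Theta(e_n\wedge2\ell)\,d\xi=\int_{2\ell}^{K-2\ell}\int_{h\le2\ell}\mathcal L_{T(\xi,h)}\,\mu(dh)\,d\xi,$$
where the equality comes from Lemma 3.2(i). This statistic is decreasing and depends only on the points in $\mathcal S$. We always have $\Delta_n\ge\tilde\Delta$, and $\Delta_n-\tilde\Delta=O(\ell^2)$ when $\max e_n\le\ell$. Since $e_n$ is $1$-Lipschitzian, under the null hypothesis
$$P(\max e_n>\ell)\le(K+1)e^{-(\ell-1)^2/4}+o(1)\to0.$$
Next, $E\tilde\Delta=bK+O(\ell)$. By (3.1), monotone convergence and Lemma 3.2,
$$\frac{\operatorname{Var}\tilde\Delta}K\to\int I(T(0,h))\,\mu(dh)=\int h^2\mu(dh)=\kappa^2.$$
Splitting the integral into unit intervals makes $\tilde\Delta$ a sum of $O(K)$ variables bounded by $O(\ell)$, with a dependency graph of degree $O(\ell)$. Janson's theorem [11, Theorem 2] gives asymptotic normality when (number of terms/degree)$^{1/3}\times$ degree $\times$ bound is negligible compared with the standard deviation. Here this product is $O(K^{1/3}\ell^2)=o(K^{1/2})$. This proves the limit law in (ii), and the claim on the level.

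*Power.* Let $\max g\le\ell$, and put $\tilde g=\min\{g,(\xi-4\ell)_+,(K-4\ell-\xi)_+\}$ and $A=A_{\tilde g}$. Then $|A|\ge|A_g|-O(\ell^2)$, and
$$\tilde\Delta(\Pi\setminus A_g)\ge\tilde\Delta(\Pi)+X,\qquad X=\tilde\Delta(\Pi\setminus A)-\tilde\Delta(\Pi).$$
By (3.1), $EX$ equals $I(A)$ minus the contribution of the heights $h>2\ell$. For those heights, $|A\cap T(x,h)|\le h^2-(h-\ell)^2$, so their contribution is $O(Ke^{-\ell^2})$ by (3.2). Lemma 3.3 yields $EX\ge|A|-o(1)$.

Besides, $X$ is the integral of a process with values in $[0,O(\ell)]$ and range of dependence $4\ell$. Hence $\operatorname{Var}X=O(\ell^2)\,EX$. It follows that $X\ge(t-o(1))\kappa K^{1/2}$ with probability tending uniformly to one. The error of the second kind of $\varphi_n$ is thus at most $\Phi(z-t)+o(1)$. Using a level slightly smaller than $\gamma$ gives $\limsup\beta_n(\rho_n)\le\Phi(z-t)$.

*Lower bound.* Fix $H>h_0$ and $R>2H$. The set $\mathcal S$ contains $k\sim K/R$ disjoint translates of $(0,R)^2$. In each of them, let $\nu$ be the measure $dx\,\mu(dh)$ on the triangles with $h\le H$ and $H<x<R-H$. By Lemma 3.2(ii),
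$$\sigma^2(\nu)\le a(\nu)=(R-2H)\int_{[0,H]}h^2\mu(dh).$$
In the Poisson scheme, the observations outside $\mathcal S$ are independent of the others, and their law is the same under all these alternatives. Apply Lemma 3.1 with $\tau=t\kappa\sqrt R$, then let $R\to\infty$ and $H\to\infty$. This gives the lower bound $\Phi(z-t)$.

For samples, note that all these alternatives satisfy $|D|\to|D_0|$. A Poisson process of intensity $(1+\varepsilon)n$ on $D$ then has at least $N$ points with probability tending to one. Choosing $N$ of them at random gives a uniform sample. The lower bound carries over on letting $\varepsilon\to0$. This proves (i) and (ii).

*Uniqueness.* For the prior just used, $\ln\Lambda\xrightarrow{d}N(-s^2/2,s^2)$. Here $s\ge t$ by (ii), and $s$ can be made arbitrarily close to $t$. Put $\Lambda_0=\exp(sz-s^2/2)$ and $\varphi^\circ=\mathbb I\{\Lambda>\Lambda_0\}$. For $\varphi_n'$ as in (iii), under the null hypothesis,
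$$E\,|\varphi^\circ-\varphi_n'|\,|\Lambda-\Lambda_0|=E(\varphi^\circ-\varphi_n')(\Lambda-\Lambda_0)\le\Phi(s-z)-\Phi(t-z)+o(1).$$
The limit law of $\Lambda$ has a density that stays bounded as $s\downarrow t$. Hence $\limsup E|\varphi^\circ-\varphi_n'|$ tends to $0$ as $s\downarrow t$. The same holds for $\varphi_n$, and the triangle inequality gives (iii). ■

**Proof of Theorem 2.** The assumption reads $n\rho_n/\sqrt{m_n}\to\tau$, and clearly $c_d>0$. Also, $J_R\le|Q_R|$. Indeed, with $w(x)=\nu\{A:x\in A\}$, we have $\sigma^2(\nu)\ge\int w^2\ge a^2(\nu)/|Q_R|$.

*Lower bound.* Let $\Omega>0$, and fix $R$ and a finitely supported $\nu$ on $\mathcal U_R$. In each block of Lemma 3.4, replace every model cap by a cap satisfying (3.5). Each $A\in\mathcal U_R$ is thereby replaced by a subset of $A$, with a loss of measure at most $2\delta R^d$. This does not increase $\sigma(\nu)$, and it lowers $a(\nu)$ by $O(\delta)$. Removing caps from $D_0$ preserves convexity, so Lemma 3.1 applies. Letting $\delta\to0$ and optimizing in $\nu$ and $R$ gives
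$$\liminf\beta_n(\rho_n)\ge\Phi\big(z-\tau/(c_d\sqrt\Omega)\big).$$
The bound carries over to samples as in Theorem 1.

*Construction of a test.* Fix $\varepsilon\in(0,1)$ and consider the Poisson scheme. The statistic has three decreasing parts, which detect large caps, small caps inside the blocks, and the remaining small caps.

First, for $E\in\mathcal E_l$ put $w_E=2C_12^l$, and let
$$Z=\sum_{l\ge l_0}\sum_{E\in\mathcal E_l}w_E\,\mathbb I\{\Pi(E)=0\}.$$
Terms with the same $l$ are independent. The standard deviation of $Z$ is thus at most $\sum_{l\ge l_0}2C_12^l(C_2m_ne^{-c2^l})^{1/2}$. Choose $l_0$ so large that this is at most $\varepsilon\sqrt{m_n}$, that $2e^{-c2^{l_0}}\le\varepsilon$, and that the number $H$ defined by $v_H=2^{l_0}$ is at least $1$.

Second, take the blocks of Lemma 3.4. Let $S$ consist of the part of $\mathcal W(v_H)$ outside the inner boxes, together with the layers $\{\eta\le\theta\}$ of all the blocks. By Lemma 3.4(i), $\mathcal W(v_H)$ contains the points of the inner boxes with $\eta<H-2\delta$. Hence (3.4) gives
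$$\limsup\frac{\lambda(S)}{m_n}\le\Omega\Big[H-(1-\delta)\Big(1-\frac{2r}R\Big)^d(H-2\delta)+\theta\Big].$$
Choose $R$ large and $\theta$ small, and then $\delta\le\theta/4$ small, so that this is less than $\varepsilon^2$ and $2\delta R^d\le\varepsilon v_{\theta/2}$.

Third, consider in $L^2$ the convex hull of the variables $(\mathcal L_A-1)/|A|$, $A\in\mathcal U_R$. By (3.1), its squared distance to the origin is $1/J_R$. Let $Y^*$ be $J_R$ times the projection of the origin on its closure. Then $\operatorname{Var}Y^*=J_R$, and $E(Y^*\mathcal L_A)\ge|A|$ for all $A\in\mathcal U_R$. The variables $(\mathcal L_A-1)/|A|$ with $|A|\ge v_{\theta/2}$ are bounded in $L^2$. We can therefore approximate $Y^*$ by a finite positive combination $Y$ of the variables $\mathcal L_A-1$ such that
$$\operatorname{Var}Y\le(1+\varepsilon)J_R,\qquad E(Y\mathcal L_A)\ge(1-\varepsilon)|A|\quad\text{for } A\in\mathcal U_R,\ |A|\ge v_{\theta/2}.\tag{3.6}$$
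The statistic $Y$ is bounded, centered and decreasing. Let $Y_j$ be its copy in block $j$, and put
$$W=\sum_jY_j-\Pi(S)+Z.$$

Under the null hypothesis, the $Y_j$ are independent and identically distributed. Thus $\sum Y_j/\sqrt{m_n}\xrightarrow{d}N(0,s^2)$, with $s^2\le(1+\varepsilon)\Omega J_R/R^d$. The rest of $W$ has standard deviation at most $2\varepsilon\sqrt{m_n}$. We reject when a point falls outside $D_0$, or when
$$W-E_{D_0}W>(zs+\sqrt\varepsilon)\sqrt{m_n}.$$
By Chebyshev's inequality, the level is at most $\gamma+4\varepsilon+o(1)$.

*Power.* We may assume that $n|D\setminus D_0|\le\ln n$, since a point otherwise falls outside $D_0$ with probability tending to one. The set $A=\operatorname{int}D_0\setminus D$ is a union of caps, and $\lambda(A)\ge n\rho_n-\ln n$. Write $A=A'\cup A''$, where $A'$ is the union of the caps $C\subset A$ with $\lambda(C)\le v_H$, and $A''$ is the union of the other caps in $A$. We compare $W(\Pi\setminus A)$ with $W(\Pi)$.

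Lemma 3.5 gives $\sum_{E\subset A}w_E\ge2\lambda(A'')$. Moreover,
$$Z(\Pi\setminus A)\ge Z(\Pi)+\sum_{E\subset A}w_E\,\mathbb I\{\Pi(E)>0\}.\tag{3.7}$$
By Markov's inequality, the last sum is at least $\lambda(A'')$ with probability at least $1-\varepsilon$.

The increment of $-\Pi(S)$ is a Poisson variable with mean $\lambda(A\cap S)$. The set $S$ contains all of $A'$, except in the inner boxes where $A'$ reaches a depth larger than $\theta$. Consider such a box, and apply Lemma 3.4(ii) to the caps defining $A'$ that meet it. Let $A^+$ and $A^-$ be the unions of the corresponding sets $P(x,h)$ and $P(x,h-2\delta)$. Then $A^-\subset A$, the set $A^+$ contains the part of $A'$ in the inner box, and
$$|A^-|\ge v_{\theta/2},\qquad |A^+|-|A^-|\le2\delta R^d\le\varepsilon|A^-|.$$
By (3.6) and monotonicity, the increment of $Y_j$ has mean at least $(1-\varepsilon)^2|A^+|$.

The increment $X$ of $\sum Y_j-\Pi(S)$ therefore has mean at least $(1-\varepsilon)^2\lambda(A')$. The increments of the $Y_j$ are independent, nonnegative and bounded, so $\operatorname{Var}X=O(EX)$. Altogether, with probability at least $1-2\varepsilon$,
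$$W(\Pi\setminus A)\ge W(\Pi)+(1-\varepsilon)^3\lambda(A)-O(1),\tag{3.8}$$
uniformly in $D$. For small $\varepsilon$, the error of the second kind is thus at most
$$\Phi\Big(z-\frac{(1-\varepsilon)^3\tau-2\sqrt\varepsilon}s\Big)+6\varepsilon+o(1).$$
If $\Omega=0$, there are no blocks, $s=0$, and the first term is absent.

Run this construction with $\gamma-5\varepsilon$ in place of $\gamma$, so that the level is at most $\gamma$ for large $n$. For fixed small $\varepsilon$, the number $s$ is finite and does not depend on $\tau$. Taking $\tau$ large and $\Omega>0$, and comparing with the lower bound, shows that $c_d<\infty$. Then $s^2\le(1+\varepsilon)c_d^2\Omega$, and letting $\varepsilon\to0$ proves the theorem in the Poisson scheme.

*Samples.* Keep the first $N'$ points, where $N'$ is an independent Poisson variable with mean $N-N^{2/3}$. We have $P(N'>N)\to0$. Up to this event, we get a Poisson process on $D$ with intensity $n'|D_0|/|D|$, where $n'=(N-N^{2/3})/|D_0|\sim n$. Apply the test above with $n'$ in place of $n$. Its level is asymptotically unchanged, and we may again assume that $n|D\setminus D_0|\le\ln n$. Three cases remain.

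If $|D|\ge|D_0|$, the process in $D_0$ is a thinning of $\Pi\setminus A$, which can only increase $W$.

If $|D_0|/3\le|D|<|D_0|$, the process in $D_0$ is $\Pi\setminus A$ together with independent extra points outside $A$. Their relative intensity is $\vartheta=O(\lambda(A)/n)$. They lower $\sum Y_j-\Pi(S)$ by $O(\vartheta m_n)$ in expectation. They lower the bound (3.7) only through the sets $E$ with $\Pi(E)=0$ that receive an extra point. The expected loss there is at most
$$\vartheta\sum_Ew_E\,\lambda(E)e^{-\lambda(E)}=O(\vartheta m_n).$$
Since $\vartheta m_n=o(\lambda(A))$, Markov's inequality shows that (3.8) persists, up to a term $o(\lambda(A))$ and an event of vanishing probability.

If $|D|<|D_0|/3$, then $\lambda(A)\ge\frac23n'|D_0|$. We have $Z\ge2\lambda(A'')\ge2\lambda(A)-O(m_n)$, while $S$ contains at most $N$ points. Hence $W-E_{D_0}W\ge N/3-o(N)$, and the test rejects for large $N$. ■
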